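# Interactive Clustering of Hyperplanes by a Dimension Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lelkes and Reyzin [9] proved that $m$ points lying on $k$ hyperplanes in $\mathbb{R}^d$ can be clustered with $O(k^{d+1})$ split-and-merge queries in $O(d\cdot m^{d+1})$ time. We give a simpler proof, which consists of the product rule and a dimension count. It also improves the bounds to $\binom{k+d}{d}$ queries and $O(d^2m^3)$ time, so the number of queries is polynomial when either $d$ or $k$ is constant. We add short proofs of their theorems on linear functionals and on cryptographic hardness, the latter under a weaker assumption.

**Keywords:** Interactive clustering · Query learning · Hyperplanes · Polynomial method

## 1 Introduction

In the interactive clustering model of Balcan and Blum [3], a learner proposes clusterings of a sample, and a teacher points out a cluster to be split or two clusters to be merged. Lelkes and Reyzin [9] proved three results in this model: an algorithm for linear functionals over finite fields, an algorithm for hyperplanes, and a cryptographic lower bound. We take the hyperplane theorem [9, Theorem 2] as the main one.

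Its original proof enumerates the affine subspaces spanned by the sample, one dimension at a time, and collapses those that contain many previously formed groups. An induction controls what these groups span. One pigeonhole argument then shows that collapsing is safe, and another that few groups survive.

We replace all of this by one observation. If $f$ is the product of the affine functions defining the hyperplanes, then sample points $a$ and $b$ are in the same cluster exactly when $\nabla f(a)\cdot(b-a)=0$. This condition is *linear in $f$*, so the learner only has to collect linear equations.

The paper contains the following results:

- We prove the hyperplane theorem with a new algorithm, which has better query and time bounds. (Section 4)
- We use the same dimension count for linear functionals, and prove the matching lower bound with an explicit adversary. (Section 5)
- We simplify the cryptographic lower bound by using a sample of polynomial size. As a result, ordinary one-way functions suffice. (Section 6)

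These three sections are independent of each other, and none of them uses a result of [9].

## 2 The Model

The learner receives a set $S$ of $m$ points and a number $k$. The teacher holds a *target* partition of $S$ into at most $k$ clusters, which comes from a known concept class $C$. A subset of $S$ is *pure* if it lies inside one target cluster.

A query is a partition of $S$ into any number of hypothesis clusters. The teacher accepts it if it is the target. Otherwise the teacher returns an arbitrary valid request: either `split`$(A)$ for a hypothesis cluster $A$ that is not pure, or `merge`$(A,B)$ for two hypothesis clusters whose union is pure.

**Definition 1.** *A learner is **efficient** if its number of queries is polynomial in $k$, $\log m$ and $\log|C|$, and its running time is polynomial in $k$, $m$ and $\log|C|$.*

In Sects. 4 and 5, field operations and equality tests take unit time. The *trivial algorithm* starts from singletons and carries out every `merge` request. It uses at most $m$ queries and $O(m^2)$ time.

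## 3 Previous Work

Balcan and Blum [3] and Awasthi and Zadeh [2] gave generic version space algorithms, which use few queries but need not run in polynomial time. Variants of the model were later studied by Awasthi, Balcan and Voevodski [1] and by Emamjomeh-Zadeh and Kempe [5]. The only earlier proof of the hyperplane theorem that we know of is the original one [9]. Its collapsing procedure resembles the kernelization of Langerman and Morin [8] for covering points by hyperplanes.

Both of our ingredients are known. Multiplying the equations of the hyperplanes and differentiating the product to get their normals is the basis of the generalized principal component analysis of Vidal, Ma and Sastry [11]; see Tsakiris and Vidal [10] for the affine case. That method fits the polynomial to the data, and its guarantee requires the sample to be in general position. The idea of gaining an independent linear equation from each `merge` request was used by Lelkes and Reyzin [9] for linear functionals. Our contribution is to combine the two: the gradient makes the same-cluster relation linear, so the teacher supplies the equations and general position is not needed.

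A dimension count in the same space of polynomials was used by Dao, Dhar, Łaba and Lund [4] to prove a Helly-type theorem on covering points by hyperplanes.

## 4 Clustering Hyperplanes

Here $S\subset\mathbb{R}^d$, and every point of $S$ lies on exactly one of $k$ unknown affine hyperplanes. Two points belong to the same target cluster if they lie on the same one of these hyperplanes.

Let the hyperplanes be the zero sets of the affine functions $\ell_1,\dots,\ell_k$, and put $f=\ell_1\cdots\ell_k$. If $a\in S$ lies on the $i$th hyperplane, then $\ell_i(a)=0$, so the product rule gives

$$\nabla f(a)\cdot(b-a)=\ell_i(b)\prod_{j\ne i}\ell_j(a).$$

The product over $j\neq i$ is nonzero because $a$ lies on no other hyperplane. Therefore, for all $a,b\in S$,

$$a \text{ and } b \text{ are in the same target cluster}\iff \nabla f(a)\cdot(b-a)=0. \tag{1}$$

The algorithm keeps a vector space $P$ of candidates for $f$, and joins two points when all candidates agree that they belong together.

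**Algorithm 1.** Cluster-by-Gradients

```
let P be the space of polynomials of degree at most k in d variables.
repeat
  join a, b ∈ S by an edge if ∇g(a)·(b − a) = 0 for every g ∈ P.
  query the partition of S into connected components.
  on merge(A, B), pick any a ∈ A and b ∈ B, and
    replace P by {g ∈ P : ∇g(a)·(b − a) = 0}.
until the teacher accepts
```

Let $N=\binom{k+d}{d}$, the initial dimension of $P$.

**Theorem 1.** *Algorithm 1 reaches the target after at most $N$ queries. It can be implemented in $O(d^2m(m+N))$ time per query.*

*Proof.* Initially $f\in P$. As long as $f\in P$, every edge lies within a target cluster by (1). Hence all components are pure, and the teacher must either accept or request some `merge`$(A,B)$.

In the latter case the chosen points $a$ and $b$ are in the same target cluster, so by (1) the update keeps $f$ in $P$. They are not joined by an edge, so the update removes some polynomial from $P$. Thus every request lowers $\dim P$. Since $P$ always contains $f\neq0$, there are at most $N-1$ requests before the teacher accepts.

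For the implementation, represent a basis of $P$ by storing, for each $a\in S$, the matrix $G_a$ whose rows are the gradients of the basis polynomials at $a$. It has $d$ columns and at most $N$ rows. We start with the monomial basis. Evaluating the monomials at $a$ takes one multiplication each, and their partial derivatives are multiples of monomials, so the setup fits within the time allowed for one query.

To find the edges, for each $a$ we row-reduce a copy of $G_a$ to at most $d$ rows in $O(d^2N)$ time, and then test $G_a(b-a)=0$ for all $b$ in $O(d^2m)$ time. Updating the basis is one step of Gaussian elimination, and applying it to all $m$ matrices takes $O(dmN)$ time. □

To obtain the bounds of [9, Theorem 2] for all values of the parameters, we use the trivial algorithm on small samples.

**Corollary 1.** *Hyperplanes can be clustered with at most $\min\{N,2k^d\}$ queries in $O(\min\{d^2m^3,\ d\cdot m^{d+1}\})$ time. In particular, $O(k^{d+1})$ queries and $O(d\cdot m^{d+1})$ time suffice.*

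*Proof.* If $k$, $d$ or $m$ equals $1$, there is only one possible target. Otherwise, run the trivial algorithm if $m\le N$ and Algorithm 1 if $m>N$. The number of queries is at most

$$N=\prod_{j=1}^d\Bigl(1+\frac kj\Bigr)\le (k+1)k^{d-1}\le 2k^d.$$

The time is $O(d^2m^3)$, and $d^2m^3\le 2d\cdot m^{d+1}$ because $d\le 2^{d-1}\le 2m^{d-2}$. □

*Remark 1.* Lelkes and Reyzin asked whether the exponential dependence on $d$ in their bounds can be reduced. Corollary 1 removes it from the running time. Since $N\le(d+1)^k$, it also removes it from the number of queries when $k$ is constant. With formal derivatives, the proof works over any field.

## 5 Clustering Linear Functionals

Now $S\subseteq GF(q)^n$, and the target clusters are the level sets of $a\mapsto x\cdot a$ for an unknown, possibly zero, vector $x\in GF(q)^n$. The same-cluster condition $x\cdot(b-a)=0$ is already linear. The following is the algorithm of [9], written in terms of cosets, and the theorem after it gives [9, Theorem 1].

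**Algorithm 2.** Cluster-by-Cosets

```
let W = {0}.
while W ≠ GF(q)^n do
  query the partition of S by cosets of W, and return it if accepted.
  on merge(A, B), pick any a ∈ A and b ∈ B, and
    replace W by the span of W and b − a.
end while
return the single cluster S.
```

**Theorem 2.** *Algorithm 2 returns the target after at most $n$ queries and $O(m^2n^2)$ time. For $S=GF(q)^n$, every algorithm needs $n$ queries in the worst case.*

*Proof.* As long as $x$ is orthogonal to $W$, all hypothesis clusters are pure, so every request is a `merge`. Each such request preserves the orthogonality and raises $\dim W$ by one. After $n$ requests we would have $W=GF(q)^n$, so $x=0$ and the single cluster is correct. In each round, one elimination step keeps the points reduced modulo $W$, and comparing all pairs of reduced points takes $O(m^2n)$ time.

For the lower bound, the teacher keeps an affine space $V$ of vectors consistent with all answers so far, starting with $GF(q)^n$. A line in $GF(q)^n$ contains either both zero and a nonzero vector, or two linearly independent vectors. So while $\dim V\ge1$, two members of $V$ define functionals with different kernels, hence different clusterings, and the learner cannot stop. The teacher then answers as follows.

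- Suppose that some $y\in V$ has $y\cdot(b-a)=c\ne0$ for points $a,b$ of one hypothesis cluster. The teacher asks to split that cluster and adds the equation $x\cdot(b-a)=c$ to those defining $V$.
- Otherwise, all hypothesis clusters are pure for every member of $V$. The teacher picks $y\in V$ for which the hypothesis is wrong, and asks to merge two clusters $A,B$ on which $y$ takes the same value. It adds the equation $x\cdot(b-a)=0$ for some $a\in A$ and $b\in B$.

In both cases the answer is valid for all remaining vectors. As $y$ remains, $\dim V$ drops by at most one. Hence $n$ queries are needed. □

## 6 Cryptographic Lower Bounds

A polynomial-time computable family $f_K:\{0,1\}^n\to\{0,1\}$, $K\in\{0,1\}^n$, is *pseudorandom* if no probabilistic polynomial-time oracle algorithm distinguishes $f_K$, for a random $K$, from a uniformly random function with non-negligible advantage. We identify a Boolean function with its partition of the sample into level sets, so $k=2$.

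We follow Lelkes and Reyzin in letting a distinguisher play the teacher. They use a sample of superpolynomial size, and therefore need superpolynomial security. This can be avoided by choosing the sample size *after* the learner's query bound has been fixed.

**Theorem 3.** *Suppose that the classes $C_n$ contain a pseudorandom family and that $\log|C_n|\le\mathrm{poly}(n)$. Then they have no efficient learner, not even a randomized one with success probability $1/2$.*

*Proof.* Suppose there is such a learner. At the cost of one more query, we may assume that it submits its final answer to the teacher. Every sample has $\log m\le n$, so the number of queries is bounded by a polynomial $Q=Q(n)\geq 1$ that does not depend on $m$. For large $n$, let $S$ consist of the first $m=nQ$ strings in $\{0,1\}^n$.

The distinguisher labels $S$ using its oracle and then acts as the teacher, stopping the learner if it exceeds its query or time bound. It accepts if the learner proposes the correct partition. This takes polynomial time, and with oracle $f_K$ it accepts with probability at least $1/2$.

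Now let the oracle be a random function, and fix the learner's coins. Each hypothesis is determined by the preceding requests, and admits at most $m+\binom m2\le m^2$ requests. So all hypotheses come from a list of at most $\sum_{t<Q}m^{2t}\le m^{2Q}$ partitions, which does not depend on the oracle. Each partition is correct for at most two of the $2^m$ labelings of $S$. The acceptance probability is therefore at most

$$2m^{2Q}\,2^{-m}=2\,(m^2/2^n)^{Q}\to0,$$

which contradicts pseudorandomness. □

This implies [9, Theorem 3], which assumes strong pseudorandom permutations secure against time $n^{\omega(1)}$. Indeed, the first output bit of such a permutation is a pseudorandom family, because $t$ queries distinguish a random permutation of $\{0,1\}^n$ from a random map on $\{0,1\}^n$ with advantage at most $t^2/2^n$. We take $C_n$ to be this family.

*Remark 2.* If one-way functions exist, then so do pseudorandom families [6,7]. Thus one-way functions already give a concept class with no efficient learner.

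## 7 Conclusion

We showed that hyperplanes can be clustered by the same dimension count as linear functionals, once the unknown is taken to be the product of their equations. We also showed that the cryptographic lower bound needs only polynomial security.

Two questions are left open by our argument.

1. Can hyperplanes be clustered in polynomial time with $\mathrm{poly}(k,d,\log m)$ queries when both $k$ and $d$ grow?
2. Is there a version of Algorithm 1 for points that are only close to the hyperplanes?
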